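# When Q-Learning Confounds Itself: A Two-Step Ignorability Criterion for Exogenous Missing States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A missing state component seems harmless if it evolves independently of the agent, leaves the observed dynamics alone, and never changes the optimal action. We determine which such components ε-greedy Q-learning can ignore. Suppose the missing component is a finite ergodic Markov chain with kernel $\Gamma$. Then Q-learning finds an optimal policy in every problem of this kind if and only if all rows of $\Gamma^2$ are equal. Dependence over one step is therefore safe, and dependence over two steps is unsafe, however weak it is. In the unsafe case we construct a finite problem in which the missing component is relatively ignorable and shifts all action values equally. With probability arbitrarily close to one, the learner nevertheless prefers a strictly suboptimal action at all large times. The learner creates this confounding itself, because a near-tie in its table records the hidden state.

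## 1. Introduction

Rewards often depend on conditions that an agent neither sees nor influences. A retailer's revenue moves with consumer confidence, and an angler's catch moves with the abundance of fish. If the best action is the same under all such conditions, it is natural to leave them out of the state. Bleile, Phung and Tran [1] formalize this idea as *relative ignorability*. They prove convergence of an iteration that applies the exact Bellman operator, and they report simulations of an ε-greedy learner in a gridworld with a latent mode.

A learner that works from samples has a feature that the exact iteration lacks. Its table is computed from past rewards, and past rewards depend on the missing component. If that component persists over time, it is a common cause of the current action and the current reward. This paper asks whether a learner can in this way turn an ignorable variable into a confounder.

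One expects the effect to vanish with the step size, since a single reward then barely moves the table. But when two entries differ by about one step size, a single reward can decide which is larger. The greedy action then carries information about the hidden state, and this information does not shrink with the step size.

We show that the answer depends on how far ahead the hidden state can be predicted. If its effect on rewards cannot be predicted two steps ahead, then Q-learning converges, provided only that some optimal policy ignores the hidden state (Theorem 1). If the hidden chain has any dependence at lag two, then Q-learning fails on some problem that is relatively ignorable in the sense of [1] (Theorem 2). Both statements hold for every discount factor and every exploration rate in $(0,1)$. We also show that refreshing the greedy policy increasingly rarely removes the failure.

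## 2. Background

The classical convergence proofs for Q-learning allow the behavior policy to depend arbitrarily on the past, but they require the noise to be a martingale difference [2, 3]. For non-Markovian observations, the general theorems instead restrict the behavior. Singh, Jaakkola and Jordan [4] and Chandak et al. [5] use a stationary exploration policy, as do Leon and Kara [6] in recent work on dependent noise. Kara and Yüksel [7] assume that the empirical averages of rewards and transitions converge. For an ε-greedy learner, the behavior of these averages is the point in question. Majeed and Hutter [8] treat non-Markovian processes whose optimal action values depend only on the observed state, which we do not assume.

Q-learning is also known to misbehave when distinct states share an observation [9, 10], even if they share an optimal action [11]. Recent work gives learning cycles [12] and a modified algorithm for such environments [13]. The usual cause is that different fixed policies induce different laws of the hidden state given the observation. This cause is absent in our model, where every fixed policy induces the same law. Our model is closer to the exogenous rewards of Dietterich, Trimponias and Chen [14], which are studied there as a source of variance.

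## 3. Preliminaries

A *problem* has full state $X_n=(U_n,W_n)$, of which only $U_n$ is observed. It consists of the following.

- The missing component $(W_n)$ is an irreducible aperiodic Markov chain on a finite set, with kernel $\Gamma$ and stationary law $\lambda$. It is not influenced by the agent.
- The observed component takes finitely many values $u$, with finite action sets $\mathcal A_u$ and kernel $P(u'\mid u,a)$. Every observed state can be reached from every other.
- The reward is $R_n=\rho(U_n,W_n,A_n)+\xi_n$. Given the past, the action $A_n$ and the whole path of $W$, the law of $(U_{n+1},\xi_n)$ depends only on $(U_n,A_n)$. Under this law $\xi_n$ is bounded and has mean zero.
- The discount factor is $\gamma\in(0,1)$. The optimal values under full observation are $Q^*(u,w,a)$ and $V^*(u,w)$.

The learner keeps a table $Q_n(u,a)$. Let $V_n(u)=\max_aQ_n(u,a)$, and let $g_n(u)$ be the first maximizer in a fixed order. Fix $\varepsilon\in(0,1)$. With probability $1-\varepsilon$ the learner plays $g_n(U_n)$, and otherwise it plays a uniformly random action. It updates only the visited entry:
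$$Q_{n+1}(U_n,A_n)=(1-\alpha_n)Q_n(U_n,A_n)+\alpha_n\big(R_n+\gamma V_n(U_{n+1})\big).$$
We assume throughout:

**(A1)** The numbers $\alpha_n\in(0,1]$ are nonincreasing, $\sum\alpha_n=\infty$, $\sum\alpha_n^2<\infty$, and $\alpha_{n+1}/\alpha_n\to1$.

Each update is a convex combination, so the tables are bounded by a deterministic constant. We put $t_n=\sum_{j<n}\alpha_j$.

**Definition 1.** The missing component is *decision-irrelevant* if there is a map $\pi^*$ such that $Q^*(u,w,\pi^*(u))=V^*(u,w)$ for all $u,w$. The problem is *balanced* if
$$\rho(u,w,a)=r(u,a)+b(u,w),\qquad \sum_{u'}P(u'\mid u,a)\,b(u',w)=0\quad\text{for all }u,w,a.$$

In a balanced problem, the Bellman equation gives $Q^*(u,w,a)=Q_r^*(u,a)+b(u,w)$, where $Q_r^*$ is the optimal action value for the reward $r$. The missing component thus shifts all action values equally and is decision-irrelevant. Moreover, for every policy based on $U$, the quantity $\mathbb E[\rho(X_{n+1},A_{n+1})\mid X_n=(u,w),A_n=a]$ does not depend on $w$. This is relative ignorability with respect to $\rho$ as defined in [1]. The partial ignorability of [1] holds in all of our problems.

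**Definition 2.** The missing component is *two-step ignorable* if $\Gamma^2\rho(u,\cdot,a)$ is a constant function for every $(u,a)$.

Write $\bar\rho(u,a)=\sum_w\lambda(w)\rho(u,w,a)$ and $\tilde\rho=\rho-\bar\rho$. Let $\mathcal T$ be the Bellman optimality operator of $(P,\bar\rho)$. Denote its fixed point by $\bar Q$, and put $\bar V=\max_a\bar Q$. Under decision-irrelevance, averaging the Bellman equation for $Q^*$ over $\lambda$ gives
$$\bar Q(u,a)=\sum_w\lambda(w)Q^*(u,w,a),\qquad \bar V(u)=\sum_w\lambda(w)V^*(u,w).$$
Since $\lambda>0$, every action that is greedy for $\bar Q$ is then optimal for every $w$.

Let $\mathcal F_n$ be generated by $U_n$ and all variables of earlier steps. It contains $Q_n$ and $W_{n-1}$, but not $W_n$. For $n\ge1$ define
$$d_n=\mathcal TQ_n-Q_n,\qquad \zeta_n(u,a)=\mathbf 1\{U_n=u\}\,(\Gamma\tilde\rho)(u,W_{n-1},a).$$
Put $q_u=\varepsilon/|\mathcal A_u|$ and $p_u=q_u+1-\varepsilon$. Then
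$$\mathbb E[(Q_{n+1}-Q_n)(u,a)\mid\mathcal F_n]=\alpha_n\big(q_u+(1-\varepsilon)\mathbf 1\{g_n(u)=a\}\big)\big(\mathbf 1\{U_n=u\}d_n(u,a)+\zeta_n(u,a)\big).\tag{1}$$

We call a sequence *negligible* if it has the form $Z_n-\mathbb E[Z_{n+1}\mid\mathcal F_n]$ with $(Z_n)$ adapted and uniformly bounded. The next lemma is a version of the standard Poisson equation technique [15].

**Lemma 1.**

(a) If $(\zeta_n)$ is negligible and $I_n\in\{0,1\}$ is adapted, then almost surely, as $n\to\infty$ and uniformly in $n'\ge n$,
$$\Big|\sum_{j=n}^{n'}\alpha_jI_j\zeta_j\Big|\le \mathrm{const}\sum_{j=n+1}^{n'}\alpha_j|I_j-I_{j-1}|+o(1).$$

(b) There is $\nu_0>0$ such that, for each $u$, the sequence $\mathbf 1\{U_n=u\}-\nu_0$ is bounded below by a negligible sequence.

(c) The sequence $\zeta_n(u,a)$ is negligible if the missing component is two-step ignorable, or if $P(\cdot\mid u,a)$ never depends on $a$.

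Parts (b) and (c) hold, with the same bounds, for any adapted behavior that gives each action at each $u'\ne u$ probability at least $q_{u'}$.

*Proof.* (a) Write $\zeta_j=(Z_j-Z_{j+1})+m_j$, where the $m_j$ are bounded martingale differences. The series $\sum\alpha_jI_jm_j$ converges by (A1). Summation by parts bounds the remaining terms.

(b) Let $H(u')$ be the supremum, over the permitted behaviors, of the expected time to reach $u$ from $u'$. It is finite, and
$$\mathbb E[H(U_{n+1})\mid\mathcal F_n]\le H(U_n)-1+(1+\max H)\mathbf 1\{U_n=u\}.$$
Divide by $1+\max H$, and take the smallest resulting constant over $u$.

(c) Given $\mathcal F_n$, the variables $U_{n+1}$ and $W_n$ are independent. In the first case $\Gamma^2\tilde\rho=0$, so $\mathbb E[\zeta_{n+1}\mid\mathcal F_n]=0$ and we take $Z_n=\zeta_n$. In the second case $(U_n,W_{n-1})$ is an irreducible Markov chain with a product stationary law, under which $\zeta_n$ has mean zero. We obtain $Z_n$ from the solution of its Poisson equation. ∎

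## 4. Main Results

### 4.1 Convergence Under Two-Step Ignorability

In this subsection we assume:

**(A2)** The missing component is decision-irrelevant.

**(A3)** Either the missing component is two-step ignorable, or $P(\cdot\mid u,a)$ never depends on $a$.

The difficult term in (1) is $\mathbf 1\{g_n(u)=a\}\zeta_n(u,a)$, which need not average to zero when the greedy action changes often. We first show that an undervalued action cannot take part in frequent changes.

Let $Q$ be a table and $d=\mathcal TQ-Q$. For $\eta>0$, call $Q$ *$\eta$-favorable for $(u,a)$* if $d(u,a)\ge\eta$ and every $a'\ne a$ satisfies
$$Q(u,a')\le Q(u,a)-\eta\qquad\text{or}\qquad p_ud(u,a)-q_ud(u,a')\ge\eta.\tag{2}$$
Call $n$ an *entry time* if $Q_n$ is $\eta$-favorable for $(u,a)$ and $g_n(u)=a\ne g_{n-1}(u)$.

**Lemma 2.** Fix $u,a,\eta$ and $T>0$. Almost surely, the sum of $\alpha_j$ over entry times $j$ with $t_n\le t_j\le t_n+T$ tends to zero as $n\to\infty$.

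*Proof.* We have $\|Q_j-Q_n\|_\infty\le \mathrm{const}\,(t_j-t_n)$. Hence there is $\tau>0$ such that, if $Q_n$ is $\eta$-favorable, the same inequalities hold with $\eta/2$ as long as $t_j\le t_n+\tau$.

We claim that there are $N$ and $c>0$ with the following property. At every sufficiently large entry time $n$, with conditional probability at least $c$, we have $g_j(u)=a$ for all $j\ge n+N$ with $t_j\le t_n+\tau$.

*Keeping a lead.* A competitor of the first kind in (2) cannot catch up during this period. For a competitor $a'$ of the second kind, put $Y_j=Q_j(u,a)-Q_j(u,a')$. While $a$ is greedy, (1) and Lemma 1(b,c) give
$$Y_{j+1}-Y_j\ge\alpha_j(\kappa+m_j+Z_j-Z_{j+1}),\qquad\kappa=\nu_0\eta/2.$$
Here the $m_j$ are martingale differences, and $|m_j|,|Z_j|\le C'$ for a constant $C'$.

Start at any time $n'$ in the period. The terms in $Z$ sum to at most $2C'\alpha_{n'}$ in absolute value. By Hoeffding's lemma,
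$$\exp\Big(-\frac{2\kappa}{C'^2\alpha_{n'}}\sum_{j=n'}^{l}\alpha_j(\kappa+m_j)\Big)$$
is a supermartingale in $l$, which we stop when $a$ ceases to be greedy. The maximal inequality and a union bound over $a'$ now give a constant $C''$ such that a lead of $C''\alpha_{n'}$ over all competitors keeps $a$ greedy for the rest of the period with probability at least $1/2$.

*Building a lead.* Realize the exploration by drawing at each step one coin, and one uniform action for each state. Consider the event that, in steps $n,\dots,n+N-1$, all coins say "explore" and all actions drawn for $u$ equal $a$. It has probability $q_u^N$ and is independent of $\mathcal F_n$ and of $W$.

Conditionally on this event, the behavior is one permitted in Lemma 1, and the other entries at $u$ do not move. By Lemma 1(b,c) and $\alpha_{n+1}/\alpha_n\to1$,
$$\frac{Q_{n+N}(u,a)-Q_n(u,a)}{\alpha_n}\ge N\kappa-O(1)+M_N-o(1).$$
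Here $M_N$ has mean zero and variance $O(N)$, and $o(1)\to0$ as $n\to\infty$ with $N$ fixed. For a large fixed $N$, the right side exceeds $C''$ with probability at least $1/2$. The claim follows with $c=q_u^N/4$.

Now divide the $t$-axis into windows of length $\tau$. By the claim, the number $N_l$ of entry times in a late window $l$ is stochastically dominated by $N+1$ times a geometric variable with parameter $c$. If $n(l)$ is the first index in that window, then $\mathbb E\sum_l(\alpha_{n(l)}N_l)^2<\infty$ by (A1). Thus $\alpha_{n(l)}N_l\to0$ almost surely, which proves the lemma. ∎

**Theorem 1 (Convergence).** Under (A1)–(A3), $Q_n\to\bar Q$ almost surely, from any initial table. In particular, the greedy policy is eventually optimal for the fully observed problem.

*Proof.* We begin with the inequality
$$\zeta_n(u,a)\le\zeta_n(u,\pi^*(u))+\mathbf 1\{U_n=u\}\big(\bar V(u)-\bar Q(u,a)\big).\tag{3}$$
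Under two-step ignorability, expanding $V^*$ as the discounted reward of $\pi^*$ shows that $\Gamma^2V^*(u,\cdot)=\bar V(u)$. Hence $\Gamma Q^*=\bar Q+\Gamma\tilde\rho$. If instead $P$ does not depend on the action, then $Q^*-\rho$ does not depend on the action, and the same identity holds for differences between actions. In both cases, applying $\Gamma$ to $Q^*(u,\cdot,a)\le Q^*(u,\cdot,\pi^*(u))$ gives (3).

*Limit paths.* We follow the ODE method [16]. Fix an outcome on which the martingale parts of the updates converge, and on which Lemmas 1 and 2 hold for the countably many choices needed below. Interpolate $Q_n$ linearly at the times $t_n$, and shift the origin to $t_{n_m}$ for an arbitrary sequence $n_m\to\infty$. A subsequence converges locally uniformly to a bounded Lipschitz path $Q(t)$, $t\in\mathbb R$. It suffices to prove $Q(t)\equiv\bar Q$.

Along a further subsequence, the step functions of $\mathbf 1\{U_n=u,g_n(u)=a\}$ and $\mathbf 1\{g_n(u)=a\}\zeta_n(u,a)$ have weak-$*$ limits $\mu(u,a)$ and $B(u,a)$. Put $\nu(u)=\sum_a\mu(u,a)$. Lemma 1 gives $\nu(u)\ge\nu_0$ and, almost everywhere,
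$$\dot Q(u,a)=\omega(u,a)\,d(u,a)+(1-\varepsilon)B(u,a),\tag{4}$$
where $d=\mathcal TQ-Q$ and $\omega=q_u\nu+(1-\varepsilon)\mu$. Thus $\omega\ge\omega_0$ for a constant $\omega_0>0$.

Let $S(u)$ be the set of maximizers of $Q(t)(u,\cdot)$, and let $V(u)$ be the maximum. At almost every time, $\mu$ and $B$ vanish outside $S(u)$, and every entry in $S(u)$ has derivative $\dot V(u)$.

*Lower bound.* Consider the open set of times at which $Q(t)$ is $\eta$-favorable for $(u,a)$ for some $\eta>0$. Changes of the greedy action to and from $a$ alternate. Lemmas 2 and 1(a) therefore give $B(u,a)=0$ almost everywhere on this set. We deduce that, almost everywhere,
$$d(u,a')>0\quad\Longrightarrow\quad\dot Q(u,a')\ge\omega_0d(u,a').\tag{5}$$
For $a'\notin S(u)$ this is immediate from (4). For $a'\in S(u)$, let $a$ maximize $d(u,\cdot)$ over $S(u)$. Since $p_u>q_u$, the table is $\eta$-favorable for $(u,a)$ for some $\eta>0$. Hence $\dot Q(u,a')=\dot Q(u,a)\ge\omega_0d(u,a)\ge\omega_0d(u,a')$.

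Let $E=\max(\bar Q-Q)$. If $E>0$, then $d\ge(1-\gamma)E$ at a maximizing pair, and (5) gives $\dot E\le-\omega_0(1-\gamma)E$. A positive value of $E$ would then grow without bound in backward time. Therefore $Q\ge\bar Q$ on $\mathbb R$.

*Upper bound.* By (3) and Lemma 1,
$$\sum_aB(u,a)\le\sum_a\mu(u,a)\big(\bar V(u)-\bar Q(u,a)\big).$$
Put $E'=\max_u(V(u)-\bar V(u))\ge0$, so that $\mathcal TQ\le\bar Q+\gamma E'$. Summing (4) over $S(u)$ yields
$$|S(u)|\dot V(u)\le\big(\bar V(u)+\gamma E'-V(u)\big)\sum_{a\in S(u)}\omega(u,a)-q_u\nu(u)\sum_{a\in S(u)}\big(\bar V(u)-\bar Q(u,a)\big).\tag{6}$$
At a maximizing $u$ this gives $\dot E'\le-\omega_0(1-\gamma)E'$. As before, $E'\equiv0$. Thus $V=\bar V$ and $\mathcal TQ=\bar Q$, and $Q=\bar Q$ at all actions that are optimal for $\bar Q$.

Now (6) shows that, almost everywhere, $S(u)$ contains only such actions. Every other entry satisfies $\dot Q=\omega(\bar Q-Q)$. Being bounded on $\mathbb R$, it also equals $\bar Q$. ∎

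### 4.2 Self-Confounding

In this subsection we assume that the rows of $\Gamma^2$ are not all equal.

The construction uses a state $s$ whose two actions have almost the same update target. When this target falls, the larger estimate falls faster, because it is updated more often. The estimates meet and descend together, and the greedy action starts to react to individual rewards. The reward at time $n$ then influences the action at time $n+1$, and hence the state at time $n+2$. This biases two identical states $v_-$ and $v_+$ in opposite directions.

The estimate at $v_-$ moves quickly and pulls the target down further, which produces a burst of confounding. The estimate at $v_+$ is raised during the burst. Its slow decay then starts the next burst.

We first study this cycle in a deterministic system. Set
$$q=\frac\varepsilon2,\qquad p=1-q,\qquad k=\frac q4,\qquad K=\frac{80}{q(p-q)}.$$
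For a constant $C\ge1$ chosen below, set
$$\bar\sigma=\frac1{4C},\qquad\delta=\frac{k\bar\sigma}{K+1}.$$
Note that $\delta<\min(k,1/16,\bar\sigma/4)$.

Consider Lipschitz paths $(y^+,y^-,\varphi,\sigma)$ with $y^-\le y^+$. Put $z=\sigma-\varphi$ and $x=y^+-z$. Here $y^\pm$ will be the two estimates at $s$, and $z$ will be their target. Call a time *active* if $y^+=y^->z$. A path is a *solution* if there are measurable functions $\ell,\beta$ such that, almost everywhere,
$$\dot y^+=p(z-y^+)+\ell,\qquad\dot y^-=q(z-y^-)-\ell,\qquad\dot\varphi=\tfrac14(\beta-\varphi),\qquad\dot\sigma=\delta\beta-k\sigma,\tag{7}$$
and:

- at inactive times, $\ell=\beta=0$;
- at active times, $0\le\beta\le\min(K,Cx)$;
- at active times with $|y^+|,|\varphi|,|\sigma|\le1$, also $\beta\ge10x$.

For $\kappa_0>0$, let $\mathcal K$ be the compact set of states satisfying
$$\kappa_0\le\varphi\le K+1,\qquad\kappa_0\le\sigma\le\bar\sigma,\qquad y^-\ge-K-2,\qquad x\le-\kappa_0.\tag{8}$$

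**Lemma 3.** There is $\kappa_0\in(0,\delta)$ with the following property. Every solution starting in $\mathcal K$ satisfies
$$0<\varphi\le K+1,\qquad0<\sigma\le\bar\sigma,\qquad-K-2\le y^-\le y^+\le\bar\sigma\tag{9}$$
for as long as it is defined. If it is defined on $[0,\infty)$, then all inequalities in (8) hold strictly at some time $t\ge1$.

*Proof.* At almost every active time we have $\dot y^+=\dot y^-$, so both equal $-x/2$. Thus each of $y^\pm$ always moves toward $z$, at rate $p$, $q$ or $1/2$. Together with $0\le\beta\le K$, this proves (9). It also shows that $\varphi<K+1$, $\sigma<\bar\sigma$ and $y^->-K-2$ for $t>0$. Put $I=\varphi/4-k\sigma$, so that $\dot z=I-(\frac14-\delta)\beta$.

*Step 1: a tie forms.* If no time were active, then (7) would give
$$e^{kt}y^+\to\frac{p\,\sigma(0)}{p-k},\qquad e^{kt}y^-\to\frac{q\,\sigma(0)}{q-k}.$$
The second limit is larger, contradicting $y^-\le y^+$. So the infimum $\tau_1$ of the active times is finite. At $\tau_1$ we have $y^+=y^-$ and $x\ge0$.

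On $[0,\tau_1]$ the function $e^{kt}I$ decreases, and $\dot x=-px-I$. Since $x(0)<0$, it follows that $I(\tau_1)<0$. In particular, $\varphi(\tau_1)<\sigma(\tau_1)\le1/4$.

*Step 2: the burst grows.* Since $\dot z\le I<0$ near $\tau_1$, we have $y^->z$ just after $\tau_1$. Let $\tau_3\le\infty$ be the next time at which $y^-=z$. On $(\tau_1,\tau_3)$, the gap $y^+-y^-$ has negative derivative whenever it is positive. So the gap stays zero and the whole interval is active. There we write $y=y^\pm$, and we have
$$\dot x=(\tfrac14-\delta)\beta-\tfrac12x-I,\qquad\dot I\le\tfrac1{16}\beta-\tfrac14I.\tag{10}$$

Let $\tau_2\le\infty$ be the first time after $\tau_1$ at which $\varphi=1$. On $(\tau_1,\min(\tau_2,\tau_3))$ we have $-1\le z<y\le\bar\sigma$, so $\beta\ge10x$. Hence $J=x-I$ satisfies
$$\dot J\ge(\tfrac3{16}-\delta)\beta-\tfrac54x+\tfrac34J\ge\tfrac34J.$$
As $J(\tau_1)>0$ and $J$ is bounded, $\min(\tau_2,\tau_3)$ is finite.

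Suppose $\tau_3\le\tau_2$. Then $x(\tau_3)=0$ and $I(\tau_3)=-J(\tau_3)<0$. By (10), $x$ increases just before $\tau_3$, which is impossible because it is positive there. Thus $\tau_2<\tau_3$.

By (7), $\frac{d}{dt}(\sigma-\delta\varphi)\ge-k(\sigma-\delta\varphi)$. Since $\sigma-\delta\varphi$ is positive at $\tau_1$, we get $\sigma(\tau_2)\ge\delta$. Also, $\int_{\tau_1}^{\tau_2}\beta\ge4(1-\frac14)=3$. Using $\dot y=-x/2\le-\beta/(2C)$, we obtain
$$y(\tau_2)\le\bar\sigma-\frac3{2C}=-5\bar\sigma.$$

*Step 3: the burst ends.* On $[\tau_2,\tau_3)$ we have $z<y\le-5\bar\sigma$. Hence $\varphi\ge5\bar\sigma$ and $I\ge\bar\sigma$. By (10),
$$\frac d{dt}(x+2Cy)\le\beta-I-Cx\le-\bar\sigma.$$
In view of (9), $\tau_3-\tau_2\le T_0$ for a constant $T_0$ depending only on $C$ and $K$.

On $[\tau_3,\tau_3+1]$ we have $\varphi\ge5\bar\sigma e^{-1/4}$, so $I\ge\bar\sigma/2$. On this interval $\dot x\le Cx$ wherever $x>0$, and $x(\tau_3)=0$. Grönwall's inequality gives $x\le0$. The interval is therefore inactive, and $\dot x=-px-I$ gives $x(\tau_3+1)<-\bar\sigma/4$.

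Finally, $\sigma(\tau_3+1)\ge\delta e^{-k(T_0+1)}$. The lemma follows with $\kappa_0=\frac12\delta e^{-k(T_0+1)}$ and $t=\tau_3+1$. ∎

**Theorem 2 (Self-Confounding).** Suppose that the rows of $\Gamma^2$ are not all equal. Fix $\gamma,\varepsilon,\eta\in(0,1)$ and step sizes satisfying (A1). Then there are a balanced problem with hidden kernel $\Gamma$, an initial observed state, a state $e$ with actions $1$ and $2$, and a number $\Delta>0$ such that
$$Q^*(e,w,2)-Q^*(e,w,1)=\Delta\qquad\text{for every }w,$$
while Q-learning started from $Q_0=0$ satisfies
$$\mathbb P\Big(\liminf_{n\to\infty}\big(Q_n(e,1)-Q_n(e,2)\big)\ge\Delta\Big)\ge1-\eta.$$

*Proof.* **Step 1: the problem.** Choose hidden states $w_0,w_2$ with $\Gamma^2(w_0,w_2)>\lambda(w_2)$. Put $f_j(w)=\mathbf 1\{w=w_j\}-\lambda(w_j)$ for $j=0,2$. For the stationary chain,
$$\chi:=\mathbb E[\mathbf 1\{W_0=w_0\}f_2(W_2)]>0.$$
Define
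$$M=\frac{K+2}{\gamma k},\qquad\Lambda=1+2M,\qquad\kappa_1=\frac{\lambda(w_0)(1-\lambda(w_0))}{2(1+16\Lambda^2)^{3/2}},\qquad C=\frac K{\kappa_1}.$$
This fixes $\bar\sigma$, $\delta$ and $\mathcal K$. The remaining parameters are a small $\theta>0$, a large integer $L$, and $\Delta\in(0,1]$.

The observed states are $s,\bar s,v_+,v_-,\bar v,e$ and a corridor $c_1\to c_2\to\dots\to c_L$. The states $s$ and $e$ have two actions, and the others have one. The states $\bar s,v_+,v_-,\bar v$ lead to $c_1$. The remaining transition probabilities are as follows.

| From | to $s$ | to $v_+$ | to $v_-$ | to $e$ |
|---|---|---|---|---|
| $c_L$ | $1/4$ | $(k-\delta)/4$ | $0$ | $\theta/4$ |
| $(s,1)$ | $\theta^2$ | $\delta+\theta$ | $1/4-\theta$ | $0$ |
| $(s,2)$ | $0$ | $\delta$ | $1/4$ | $0$ |
| $(e,1)$ | $0$ | $1/2$ | $0$ | $0$ |
| $(e,2)$ | $0$ | $0$ | $1/2$ | $0$ |

In each row, $\bar s$ receives the same probability as $s$, and $\bar v$ receives the combined probability of $v_+$ and $v_-$. The rest goes to $c_1$.

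Set $r(e,2)=\Delta$ and
$$b(s,\cdot)=-b(\bar s,\cdot)=f_0,\qquad b(v_\pm,\cdot)=-b(\bar v,\cdot)=Gf_2,\qquad G=\frac{4\Lambda K}{\gamma(p-q)\chi\theta^3}.$$
All other values of $r$ and $b$ are zero. The noise $\xi_n$ is uniform on $[-2\Lambda,2\Lambda]$ on a transition from $(s,1)$ to $s$, and is zero otherwise. The states $\bar s$ and $\bar v$ make the problem balanced. Since $v_+$ and $v_-$ have identical rewards and successors, the true gap at $e$ is $\Delta$.

We start at $c_1$ with the table $Q_0(u,a)=\Phi(u)$, where
$$\Phi(s)=-1,\qquad\Phi(v_-)=-4\bar\sigma/\gamma,\qquad\Phi(v_+)=\bar\sigma/(\gamma\delta),$$
and $\Phi=0$ elsewhere. This suffices, by the equivalence of initialization and reward shaping [17]. Indeed, $Q_n-\Phi$ is the table obtained from zero with the rewards $R_n+\gamma\Phi(U_{n+1})-\Phi(U_n)$. The added terms can be absorbed into $r$ and $\xi$, and they preserve balance and all action gaps.

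**Step 2: rounds.** A round begins at each visit to $c_1$. Let $\mathbb E_i$ denote conditional expectation at the start of round $i$. Let $\bar\alpha_i$ be the step size $L$ steps later, and put $h_i=\bar\alpha_i/4$. By Lemma 1(a,b) and (A1), $\sum h_i=\infty$ almost surely.

At the start of round $i$, let $y_i^+$ and $y_i^-$ be the larger and smaller of $Q(s,1)$ and $Q(s,2)$, and put
$$D_i=Q(s,1)-Q(s,2),\qquad\varphi_i=-\tfrac\gamma4Q(v_-),\qquad\sigma_i=\gamma\delta Q(v_+),\qquad z_i=\sigma_i-\varphi_i.$$
The vector $\Xi_i=(y_i^+,y_i^-,\varphi_i,\sigma_i)$ starts at $(-1,-1,\bar\sigma,\bar\sigma)\in\mathcal K$. Let $i^*\le\infty$ be the first round at whose start an entry at $s$, $v_\pm$ or $\bar v$ exceeds $M$ in absolute value.

All entries are always bounded by a constant $C_\theta$ independent of $L$ and $\Delta$. For fixed $\theta$, the following therefore hold as $L\to\infty$, uniformly over rounds.

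- We have $|Q_n(c_1)|\le\gamma^LC_\theta\to0$, and consequently $|Q_n(\bar s)|\le2$.
- The conditional law of $W$ on leaving the corridor tends to $\lambda$.
- The number of steps outside the corridor has a geometric tail. Replacing their step sizes by $\bar\alpha_i$ thus changes expected increments by a vanishing multiple of $h_i$.
- We have $\sum_i\bar\alpha_i^2\le\sum_{n\ge L}\alpha_n^2\to0$.

We choose $L=L(\theta)$ so large that these errors tend to zero with $\theta$, even after multiplication by the $\theta$-dependent constants. From now on, $o(1)$ refers to $\theta\to0$ and is uniform in $\Delta$ and $i<i^*$.

Consider the increments over round $i$ of the six quantities
$$y^+,\quad y^-,\quad Q(v_+),\quad Q(v_-),\quad Q(\bar v),\quad\psi_i(D):=\sqrt{\bar\alpha_i^2+D^2}.$$
Their conditional second moments are at most $\bar\alpha_i^2$ times a constant independent of $L$ and $\Delta$. Centering and summing them gives six martingales. By Doob's inequality, after enlarging $L(\theta)$, all six stay in $[-\theta,\theta]$ forever on an event $\mathcal E$ of probability at least $1-\theta$. We work on $\mathcal E$.

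**Step 3: the bias.** We compute the expected reward collected at $v_+$, $v_-$ and $\bar v$ in round $i$, taking $W$ stationary on leaving the corridor.

An arrival from $c_L$, from $e$, or from the first visit to $s$ is conditionally independent of $W$, so it contributes zero. An arrival from a third or later visit to $s$ has probability $O(\theta^4)$, so it contributes $O(G\theta^4)=o(1)$.

It remains to treat the second visit. Suppose the round enters $s$ at time $n$. Action 1 is played with some probability $\pi_i\in\{q,p\}$, and the process then returns to $s$ with probability $\theta^2$. The new difference of the entries is
$$D'=D_i+\bar\alpha_i\big(f_0(W_n)+\xi_n+\gamma y_i^+-Q_n(s,1)\big).$$
The terms in parentheses other than $\xi_n$ total at most $\Lambda$ in absolute value. Since $\xi_n$ is uniform,
$$\mathbb P(D'>0\mid W_n)=\text{const}+\frac{\Theta_i}{4\Lambda}\mathbf 1\{W_n=w_0\},$$
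where
$$\mathbf 1\{|D_i|\le\Lambda\bar\alpha_i\}\le\Theta_i\le\mathbf 1\{|D_i|\le3\Lambda\bar\alpha_i\}.\tag{11}$$

The second action is 1 with probability $q+(p-q)\mathbf 1\{D'>0\}$. Playing it moves probability $\theta$ from $v_-$ to $v_+$ and leaves the probability of $\bar v$ unchanged. Given that the round enters $s$, the expected reward collected at $v_+$ in this way is
$$\pi_i\theta^3(p-q)\,G\chi\,\frac{\Theta_i}{4\Lambda}=\frac{\beta_i}\gamma,\qquad\text{where }\beta_i:=K\pi_i\Theta_i.$$
At $v_-$ it is $-\beta_i/\gamma$, and at $\bar v$ it is zero.

Up to $O(\theta)$, a round visits $v_+$, $v_-$ and $\bar v$ with probabilities $k/4$, $1/16$ and $k/4+1/16$. Hence
$$\mathbb E_i[\sigma_{i+1}-\sigma_i]=h_i\big(\delta\beta_i-k\sigma_i+o(1)\big),\qquad\mathbb E_i[\varphi_{i+1}-\varphi_i]=h_i\big(\tfrac14(\beta_i-\varphi_i)+o(1)\big).\tag{12}$$
Likewise, $Q(\bar v)$ has drift $h_i(-(k+\frac14)Q(\bar v)+o(1))$. Subtracting its martingale leaves a stable linear recursion started at zero. Therefore $Q(\bar v)=o(1)$ up to and including the start of round $i^*$.

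**Step 4: the tie.** During rounds $i<i^*$, the entries at $s$ are bounded by $(1+2\Lambda)/(1-\gamma)$. Rounds with repeated visits to $s$ thus contribute only $h_i\,o(1)$ to their expected absolute increments. In a round with a single visit, both actions have mean target $z_i+o(1)$, and $|D_{i+1}-D_i|\le\Lambda\bar\alpha_i$.

Let $\varsigma_i=1$ if action 1 is greedy at the start of the round, and $\varsigma_i=-1$ otherwise. As in the discrete Tanaka formula, define $\ell_i\ge0$ by
$$2h_i\ell_i=\mathbb E_i\big[\,|D_{i+1}|-\varsigma_iD_{i+1}\,;\ s\text{ is visited exactly once}\big].$$
Since $y^\pm=\frac12(Q(s,1)+Q(s,2)\pm|D|)$, we obtain
$$\begin{aligned}\mathbb E_i[y^+_{i+1}-y^+_i]&=h_i\big(p(z_i-y_i^+)+\ell_i+o(1)\big),\\ \mathbb E_i[y^-_{i+1}-y^-_i]&=h_i\big(q(z_i-y_i^-)-\ell_i+o(1)\big).\end{aligned}\tag{13}$$

The integrand defining $\ell_i$ is at most $2|D_{i+1}-D_i|$, and it vanishes if $|D_i|>\Lambda\bar\alpha_i$. The mean absolute value of the discounted continuation value from $s$ is at most $|\varphi_i|+|\sigma_i|+o(1)$. With (11), this gives
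$$qK\ell_i\le\big(1+\max(|y_i^+|,|y_i^-|)+|\varphi_i|+|\sigma_i|+o(1)\big)\beta_i.\tag{14}$$

For an upper bound on $\beta_i$, put $\Psi_i=p(z_i-y_i^+)-q(z_i-y_i^-)$. Then $\mathbb E_i[D_{i+1}-D_i]=h_i(\varsigma_i\Psi_i+o(1))$. The function $\psi_i$ is convex and 1-Lipschitz, with $\psi_i''\ge(1+16\Lambda^2)^{-3/2}/\bar\alpha_i$ on $[-4\Lambda\bar\alpha_i,4\Lambda\bar\alpha_i]$. At a single visit, $f_0(W)$ is independent of the action and the successor, and its variance is $\lambda(w_0)(1-\lambda(w_0))+o(1)$. Taylor's formula and (11) yield
$$\mathbb E_i[\psi_i(D_{i+1})-\psi_i(D_i)]\ge h_i\big(-|\Psi_i|+\kappa_1\beta_i/K+o(1)\big).\tag{15}$$
When we sum (15) over rounds, the changes from $\psi_i$ to $\psi_{i+1}$ cost at most $\sum_i(\bar\alpha_i-\bar\alpha_{i+1})\le\alpha_L=o(1)$ in total.

**Step 5: limit paths are solutions.** Take any sequence $\theta_m\to0$, any values of $\Delta$, any outcomes in $\mathcal E$, and any rounds $i_m<i^*$ with $\Xi_{i_m}\in\mathcal K$. Interpolate $\Xi$ from round $i_m$ with time steps $h_i$, and stop it at $i^*$.

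The drifts are bounded, and the martingales and the mesh tend to zero. So a subsequence converges locally uniformly to a Lipschitz path starting in $\mathcal K$. We may assume that the stopping times converge in $[0,\infty]$, and that $\beta_i,\ell_i$ have weak-$*$ limits $\beta\in[0,K]$ and $\ell\ge0$. By (12) and (13), the path satisfies (7) up to the limiting stopping time.

Where $y^+>y^-$, (11) and (14) give $\beta=\ell=0$ almost everywhere. At almost every time with $y^+=y^-$, the two derivatives agree. Then (7) forces $\ell=(p-q)x/2$, and so $x\ge0$. At these times, the limit of (15) reads
$$0\ge-(p-q)x+\kappa_1\beta/K,$$
which gives $\beta\le Cx$. In particular, $\beta=\ell=0$ if $x=0$. If $|y^+|,|\varphi|,|\sigma|\le1$, the limit of (14) gives $\beta\ge qK(p-q)x/8=10x$. The limit path is therefore a solution.

By (9), the corresponding entries at $s$ and $v_\pm$ stay a fixed distance below $M$ in absolute value. Also $Q(\bar v)=o(1)$. Hence the limiting stopping time is infinite.

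**Step 6: the cycle repeats forever.** We claim that there is an integer $m\ge1$ such that the following holds on $\mathcal E$, for all $\theta<1/m$ and all $\Delta\in(0,1]$. Whenever $i<i^*$ and $\Xi_i\in\mathcal K$, there is $j$ with $i<j<i^*$ and $\Xi_j\in\mathcal K$, such that $\sigma_l\ge1/m$ and $\varphi_l\ge0$ for $i\le l\le j$.

If not, choose a counterexample for each $m$ and apply Step 5. By Lemma 3, the limit path satisfies (8) strictly at some time $t\ge1$, and $\sigma,\varphi$ are bounded away from zero on $[0,t]$. By uniform convergence, the claimed property holds for the large values of $m$ in the subsequence. This is a contradiction.

By induction, on $\mathcal E$ we have $i^*=\infty$, and $\sigma_i\ge1/m$ and $\varphi_i\ge0$ for all $i$. Now set $\Delta=1/m$. Since $\delta<1/16$, at all times
$$\gamma Q_n(v_+)\ge16\Delta,\qquad Q_n(v_-)\le0,\qquad Q_n(\bar v)=o(1).$$
For small $\theta$, the conditional mean target at $(e,1)$ is always at least $7\Delta$, and that at $(e,2)$ is always at most $2\Delta$. Almost surely, both pairs receive infinite total step size, and the martingale parts of their updates converge. Hence, almost surely on $\mathcal E$,
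$$\liminf_n Q_n(e,1)\ge7\Delta,\qquad\limsup_n Q_n(e,2)\le2\Delta.$$
Taking $\theta\le\eta$ completes the proof. ∎

### 4.3 The Criterion and a Repair

If all rows of $\Gamma^2$ are equal, then the missing component is two-step ignorable for every reward. Theorems 1 and 2 therefore combine as follows.

**Corollary.** Fix $\gamma,\varepsilon\in(0,1)$ and step sizes satisfying (A1). For a finite irreducible aperiodic kernel $\Gamma$, the following are equivalent.

1. All rows of $\Gamma^2$ are equal.
2. In every problem with a decision-irrelevant missing component of kernel $\Gamma$, we have $Q_n\to\bar Q$ almost surely.
3. In every balanced problem with hidden kernel $\Gamma$, the greedy policy obtained from $Q_0=0$ is almost surely eventually optimal.

The next result confirms that the failure comes from the learner's own reactions. It is an instance of the diminishing adaptation principle from adaptive Monte Carlo [18].

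**Proposition.** Suppose the greedy policy used for acting is recomputed only at deterministic times whose successive gaps tend to infinity, or is never recomputed. Then, under (A1), $Q_n\to\bar Q$ almost surely in every problem.

*Proof.* For a fixed greedy policy $g$, the pair $(U_n,W_{n-1})$ is an irreducible chain with a product stationary law. Under this law $\zeta_n(u,a)$ has mean zero. Solving the Poisson equation for each of the finitely many $g$ shows that $\zeta_n(u,a)$ is negligible up to a bounded error at each refresh.

By monotonicity of the step sizes, their sum over refresh times in a $t$-window of fixed length tends to zero. Lemma 1 then shows that every limit path satisfies (4) with $B=0$. Thus $\|Q(t)-\bar Q\|_\infty$ contracts at rate at least $\omega_0(1-\gamma)$. Being bounded on $\mathbb R$, it vanishes. ∎

### 4.4 Examples

**Example 1: A binary mode.** Suppose a latent mode, like that in the gridworld of [1], switches from 0 to 1 with probability $p_{01}\in(0,1)$ and back with probability $p_{10}\in(0,1)$. The second eigenvalue of $\Gamma$ is $1-p_{01}-p_{10}$. The criterion holds only if this number is zero, that is, if the mode is redrawn independently at each step. Every other such mode defeats Q-learning in some balanced problem.

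**Example 2: Overlapping shocks.** Let $(E_n)$ be independent fair bits. The chain $W_n=(E_n,E_{n+1})$ satisfies the criterion. Shocks that last two periods can therefore be ignored whenever they leave the optimal action unchanged, although the reward noise need not be a martingale difference. The chain $W_n=(E_n,E_{n+1},E_{n+2})$ does not satisfy the criterion.

**Example 3: Bandits.** If there is one observed state, or the observed contexts are uncontrolled, then (A3) holds for every $\Gamma$. An action that is best in every hidden state is then learned, however persistent that state is. Failure requires both two-step dependence and control over the observed state.

## 5. Discussion

Theorem 2 does not contradict the convergence theorem of [1], which concerns exact Bellman updates. It shows that relative ignorability does not suffice for sampled ε-greedy updates, even when the missing component is exogenous. Theorem 1 supplies a sufficient condition for these updates. Unlike [2, 3], it allows predictable noise. Unlike [4–7], it needs neither a fixed behavior policy nor an ergodicity hypothesis on the learner's own data.

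The closest work on the mechanism studies sliding along ties. Gopalan and Thoppe [19] describe ε-greedy learning by a differential inclusion, assuming that states are sampled afresh from stationary laws. They note that a global Lyapunov function excludes traps in the tabular case. That argument would also predict convergence in our example, because every convex combination of the fixed-policy mean fields moves the table toward $\bar Q$ in the supremum norm. Theorem 2 thus shows that this inclusion can mispredict a single trajectory with dependent noise.

Banchio and Mantegazza [20] find that two Q-learners can become coupled along ties and sustain dominated actions. There each learner affects the other's payoffs, whereas our hidden process never reacts. Adaptive sampling is also known to bias estimates under independent rewards, as in the hot stove effect [21]. Under (A1) and constant exploration that bias vanishes in the limit, whereas ours persists.

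Our results have several limits. The counterexample is a worst-case construction, with a long corridor and a reward noise that is very large compared with $\Delta$. It does not show how common self-confounding is in practice. We use a global step size, as in [1], and have not treated step sizes based on visit counts or a decaying $\varepsilon$. We also leave open the corresponding criterion when the missing component affects the observed transitions.

## 6. Conclusion

Whether a variable matters for a decision and whether it matters for learning that decision are different questions. For a finite ergodic exogenous chain, the first kind of irrelevance always implies the second for ε-greedy Q-learning exactly when the chain forgets its state in two steps. For every other chain, the learner can create a permanent bias through its own ties. Updating the behavior policy increasingly rarely prevents this.
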